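# Uniqueness of the multivariate eigenvalues and global optimality in the weighted maximal correlation problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximal correlation problem (MCP) asks for the maximum of a quadratic form $x^\top Ax$ on a product of $m$ spheres. A stationary point is globally optimal if its matrix $\Lambda^*$ of multivariate eigenvalues makes $A-\Lambda^*$ negative semi-definite. Zhang, Liao and Sun showed that this condition forces $\Lambda^*$ to be the same at all global maximizers, and asked whether the converse holds. It fails for a single matrix, but it holds once the $m$ sets of variables may be weighted. We prove three results. First, for every symmetric $A$ and every partition, $\Lambda^*$ is unique for all positive weights if and only if the semi-definiteness condition holds for all positive weights. Equivalently, the optimal value is differentiable in the squared weights if and only if it is concave in them. Second, for $m\ge3$, every solution rule that is continuous in the weights has a worst-case error of at least $1/(m-2)$ times the largest duality gap. For positive definite $A$, the same bound holds for the limits of the Horst–Jacobi and Gauss–Seidel algorithms under any continuous starting point strategy for which they are defined. Third, for almost every $A$, uniqueness for all positive weights is equivalent to the simplicity of the largest eigenvalue of $A-\Lambda$ for all block-scalar $\Lambda$.

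**Keywords** Maximal correlation problem · Multivariate eigenvalue problem · Global optimality · Uniqueness of Lagrange multipliers · Hidden convexity · Semidefinite relaxation · Starting point strategy

## 1 Introduction

Canonical correlation analysis looks for one linear combination in each of several sets of variables such that the combinations are as strongly correlated as possible. Hotelling [14] treated two sets, and Horst [13] treated any number. The statistical interpretation requires a global optimum, so it is important to know when global optimality can be verified.

Let $A\in\mathbb R^{n\times n}$ be symmetric, and partition it into blocks $A_{ij}\in\mathbb R^{n_i\times n_j}$, where $n_1+\dots+n_m=n$. Partition vectors in the same way. The maximal correlation problem (MCP) is

$$\max_{x\in\mathcal M}x^\top Ax,\qquad \mathcal M=\{x\in\mathbb R^n:\|x_i\|=1,\ i=1,\dots,m\}.\tag{1.1}$$

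Its stationary points solve the multivariate eigenvalue problem (MEP) [6]

$$Ax=\Lambda x,\qquad x\in\mathcal M,\qquad \Lambda=\sum_i\lambda_iP_i,\tag{1.2}$$

where $P_i$ is the projection onto block $i$. We call $\Lambda$ *dominant*, and write $\Lambda^*$, if it belongs to a global maximizer. A solution of (1.2) is a global maximizer whenever

$$A-\Lambda\preceq0.\tag{1.3}$$

A global maximizer satisfies (1.3) exactly when the semidefinite relaxation of (1.1) has no gap. Hanafi and Ten Berge [11] proved that this is the case if $m=2$ or if $A$ has positive entries. Zhang, Liao and Sun [23] extended the result to nonnegative $A$.

Two further facts were proved in [23]. If (1.3) holds, then $\Lambda^*$ is unique. If $A$ is nonnegative and irreducible, then the Horst–Jacobi and Gauss–Seidel algorithms reach a global maximizer from a positive starting point; see [21,22] for related algorithms. Two questions were left open. Does uniqueness of $\Lambda^*$ imply (1.3)? For which other matrices can a special starting point strategy succeed?

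Read literally, the first question has a negative answer (Example 1). However, the two classes that motivated it share a feature. For positive weights $w_1,\dots,w_m$, put

$$W=\sum_iw_iP_i,\qquad A_w=WAW.$$

The MCP for $A_w$ maximizes $\sum_{i,j}w_iw_jx_i^\top A_{ij}x_j$. Both the two-set problems and the nonnegative problems are closed under this reweighting.

Our main result, Theorem 3.1, shows that this closure is all that is needed: **for every symmetric $A$, the dominant $\Lambda^*$ is unique for all positive weights if and only if the global maximizers satisfy (1.3) for all positive weights.** No assumption is made on signs, block sizes or eigenvalue multiplicities, and the maximizers themselves need not be unique.

Our second result addresses the second question. A starting point strategy that depends continuously on the weights can succeed for all weights only if (1.3) holds for all weights. Theorems 4.1 and 4.2 bound its error from below when this is not so. Our third result, Theorem 5.1, shows that for almost every $A$ uniqueness brings with it the spectral properties familiar from Perron–Frobenius theory.

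Earlier work on conditions such as (1.3) follows two lines. The first gives sufficient conditions on the data, such as sign patterns [16], symmetry [20], or closeness to an exactly solvable instance [7].

The second line is topological. Gutkin, Jonckheere and Karow [10] relate convexity of a joint numerical range to constant multiplicity of the largest eigenvalue. Chandrasekaran, Duff, Rodriguez and Shu [4] obtain hidden convexity from a continuous choice of maximizers of the Lagrangian. These hypotheses concern the dual problem. Ours concerns the global solutions of the nonconvex problem itself, and it is necessary as well as sufficient. The conclusion depends on the objective being quadratic. For example, the objective $\|x_1\|^4/\|x\|^2$ with constraints $\|x_i\|^2=b_i$ has a smooth optimal value that is not concave in $b$.

Theorem 3.1 resembles Motzkin's theorem that a closed subset of Euclidean space with unique nearest points is convex [18]. Its proof borrows three classical ideas:

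- the homology of sets defined by quadratic inequalities [1];
- the cycles through critical points that underlie the theory of tight immersions [3,17];
- the detection of convexity by acyclic sections [2].

Up to sign, the optimal value below is a constrained-search functional in the sense of lattice density functional theory, where failure of (1.3) means that the optimizer is an excited state [19]. We have not found the equivalence proved here in that literature either.

Section 2 gives a topological criterion for (1.3). Section 3 proves the main theorem, Section 4 treats algorithms, and Section 5 treats generic matrices. Section 6 contains concluding remarks.

## 2 Global optimality for the weighted MCP

For $\lambda,t\in\mathbb R^m$ we write $\Lambda=\sum\lambda_iP_i$ and $T=\sum t_iP_i$. A scalar added to a vector is added to every entry. A scalar added to a matrix stands for that multiple of the identity.

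Put $q(x)=(\|x_1\|^2,\dots,\|x_m\|^2)$. For $b\ge0$, define

$$v(b)=\max_{q(x)=b}x^\top Ax=\max_{e\in\mathcal M}\varphi_e(b),\qquad \varphi_e(b)=\sum_{i,j}\sqrt{b_ib_j}\,e_i^\top A_{ij}e_j.\tag{2.1}$$

The function $v$ is continuous and positively homogeneous. For $b>0$, every maximizer $x$ satisfies $Ax=\Lambda x$ with $\lambda_i=x_i^\top(Ax)_i/b_i$. Let $L(b)$ be the set of these vectors $\lambda$. Each of them satisfies $\lambda\cdot b=v(b)$. We write $v_A$ and $L_A$ when the matrix has to be named.

If $b_i=w_i^2$, then $v(b)$ is the optimal value of the MCP for $A_w$. Its dominant matrices are $\Lambda^*=W\Lambda W$ with $\lambda\in L(b)$, and

$$A_w-\Lambda^*=W(A-\Lambda)W.$$

We may therefore work with (2.1). Let $\Delta=\{b\ge0:\sum b_i=1\}$, and let $\Delta^\circ$ be its relative interior.

**Lemma 2.1** *On $\{b>0\}$, the map $L$ is locally bounded and has a closed graph. For $b>0$ the following hold.*

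1. *Every $\lambda\in L(b)$ satisfies $\lambda_i\ge-\|A\|$.*
2. *If $\xi\in\operatorname{conv}L(b)$, there is $C$ such that $v(b')\ge v(b)+\xi\cdot(b'-b)-C\|b'-b\|^2$ for $b'$ near $b$.*
3. *The function $v$ is Lipschitz near $b$, with directional derivative $v'(b;h)=\max_{\lambda\in L(b)}\lambda\cdot h$.*

*Proof* The first assertion follows from the formula for $\lambda_i$ and compactness.

Replacing $x_i$ by $-x_i$ cannot improve a maximizer. Hence $\sum_{j\ne i}x_i^\top A_{ij}x_j\ge0$, which gives part 1.

The functions $\varphi_e$ are smooth on $\{b>0\}$, and $L(b)$ is the set of gradients of those that attain the maximum at $b$. Part 2 follows by Taylor expansion and averaging. Part 3 is Danskin's theorem [8]. □

The value of the semidefinite relaxation and the largest duality gap are

$$\hat v(b)=\min\{\lambda\cdot b:A-\Lambda\preceq0\},\qquad \operatorname{gap}(A)=\sup_{b\in\Delta^\circ}\big(\hat v(b)-v(b)\big).$$

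The minimum exists for $b>0$ because the feasible $\lambda$ are bounded below, and clearly $\hat v\ge v$. The next lemma is essentially [23, Theorem 3.1].

**Lemma 2.2** *Let $b>0$. Then $v(b)=\hat v(b)$ if and only if $A-\Lambda\preceq0$ for some $\lambda\in L(b)$. In that case $L(b)=\{\lambda\}$.*

*Proof* The "if" part follows from $\lambda\cdot b=v(b)$. Conversely, let $A-\Lambda\preceq0$ and $\lambda\cdot b=v(b)$. Every maximizer $x$ satisfies $x^\top(A-\Lambda)x=0$, and therefore $Ax=\Lambda x$. □

We measure the gap through the topology of the sets

$$B(\lambda)=\{b\in\Delta:v(b)>\lambda\cdot b\}.$$

All chains are singular chains with coefficients in $\mathbb Z/2$, and *cycle* means reduced cycle; see [12]. The set $B(\lambda)$ is open in $\Delta$. Shrinking compact sets slightly towards the barycentre shows that the inclusion of $B(\lambda)\cap\Delta^\circ$ in $B(\lambda)$ is an isomorphism on homology.

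**Lemma 2.3** *The set $B(\lambda)$ is empty if $A-\Lambda\preceq0$, and is nonempty and path connected otherwise. Let $U\subset\Delta$ be convex and let $\varepsilon\ge0$. Suppose that $s:U\to\mathbb R^n$ is continuous and satisfies*

$$q(s(b))=b,\qquad s(b)^\top As(b)\ge v(b)-\varepsilon.$$

*Then every cycle in $U\cap B(\lambda+\varepsilon)$ bounds in $B(\lambda)$.*

*Proof* Regard $q$ as a map on the projective space $\mathbb{RP}^{n-1}$ of unit vectors modulo sign. Then $B(\lambda)=q(\Omega)$, where

$$\Omega=\{[x]:x^\top(A-\Lambda)x>0\}.$$

Let $H_+$ be the sum of the eigenspaces of $A-\Lambda$ with positive eigenvalues. Shrinking the component orthogonal to $H_+$ retracts $\Omega$ by deformation onto the projective space of $H_+$. This proves the first assertion.

The inclusion of a projective subspace in $\mathbb{RP}^{n-1}$ is injective on homology modulo 2. Hence so is the inclusion of $\Omega$.

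Let $\gamma$ be a cycle in $U\cap B(\lambda+\varepsilon)$. Its image under $b\mapsto[s(b)]$ lies in $\Omega$. Since $\gamma$ bounds in $U$, this image bounds in $\mathbb{RP}^{n-1}$, and therefore in $\Omega$. Applying $q$ gives a chain in $B(\lambda)$ with boundary $\gamma$. □

**Theorem 2.4** *Let $m\ge2$ and $\varepsilon\ge0$. Suppose that, for every $\lambda$, every cycle in $B(\lambda+\varepsilon)$ bounds in $B(\lambda)$. Then $\operatorname{gap}(A)\le(m-2)\varepsilon$.*

*Proof* Otherwise there are $a\in\Delta^\circ$, $r>v(a)$ and $h$ with $(m-2)\varepsilon<h<\hat v(a)-r$. For $p$ in $E=\{p:\sum p_i=0\}$, put

$$F(p,b)=v(b)-r-p\cdot(b-a),\qquad B_p(c)=\{b\in\Delta:F(p,b)>c\}.$$

Then $B_p(c)=B(\lambda)$ for a vector $\lambda$ with $\lambda\cdot a=r+c$. Consequently $B_p(h)\ne\emptyset$ for every $p$. Also $a\notin B_p(0)$.

Choose $\rho>0$ so that $a+\{p\in E:\|p\|\le\rho\}\subset\Delta$. Let $Q\subset E$ be a simplex containing a large ball about the origin. The map $\beta(p)=a-\rho p/\|p\|$ is a homeomorphism from $\partial Q$ onto a sphere around $a$. If the ball is large enough, then $F(p,\beta(p))>h$ on $\partial Q$.

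Put $h_0=h$ and $h_k=h-(k-1)\varepsilon-2k\tau$ for $k\ge1$, with $\tau>0$ so small that $h_{m-1}>0$. Triangulate $Q$ so finely that, for every $b$, the function $F(\cdot,b)$ varies by less than $\tau$ on each simplex. We assign to each $k$-simplex $\sigma$ a $k$-chain $\Phi(\sigma)$ such that

$$\partial\Phi(\sigma)=\Phi(\partial\sigma),\qquad \Phi(\sigma)\text{ lies in }B_p(h_k)\text{ for every }p\in\sigma.$$

For $\sigma\subset\partial Q$, take the restriction of $\beta$ to $\sigma$. For any other vertex $p$, take a point of $B_p(h)$.

For any other simplex $\sigma$, proceed by induction on $k$ and fix $p\in\sigma$. The cycle $\Phi(\partial\sigma)$ lies in $B_p(h_{k-1}-\tau)$. If $k=1$, it bounds there by path connectedness. If $k\ge2$, it bounds in $B_p(h_{k-1}-\tau-\varepsilon)$ by hypothesis. In either case a bounding chain can serve as $\Phi(\sigma)$.

The sum of $\Phi(\sigma)$ over all $(m-1)$-simplices lies in $\Delta\setminus\{a\}$. Its boundary is the fundamental cycle of a sphere around $a$, which is impossible. □

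## 3 Uniqueness of the multivariate eigenvalues

We first show that uniqueness for a single matrix does not imply (1.3).

**Example 1** Let $m=3$, $n_1=n_2=n_3=1$, and

$$A=\begin{pmatrix}6&3&3\\3&6&-2\\3&-2&6\end{pmatrix}.$$

This matrix is positive definite. The four pairs of sign vectors have values $26,22,22,2$. The only global maximizers are $\pm(1,1,1)^\top$, so $\Lambda^*=\operatorname{diag}(12,7,7)$ is unique. However, $(0,1,-1)^\top$ is an eigenvector of $A-\Lambda^*$ with eigenvalue $1$.

For the weights $w=(2,3,3)$ there are three dominant matrices, with diagonals $(60,54,54)$, $(24,90,54)$ and $(24,54,90)$. The main theorem says that such weights always exist when (1.3) fails at a global maximizer.

**Theorem 3.1** *For every symmetric matrix $A$ and every partition, the following statements are equivalent.*

1. *For every $w>0$, the MCP for $A_w$ has a unique dominant $\Lambda^*$.*
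2. *For every $w>0$, its dominant matrices form a convex set.*
3. *For every $w>0$, every dominant $\Lambda^*$ satisfies $A_w-\Lambda^*\preceq0$.*
4. *The function $v$ is differentiable on $\{b>0\}$.*
5. *The function $v$ is concave.*

The substantial implication is $2\Rightarrow3$. We say that $A$ has *property (C)* if statement 2 holds, that is, if $L(b)$ is convex for every $b>0$. We work with (C) because it passes to the limits that occur in the proof.

By Theorem 2.4, it suffices to show that the superlevel sets of $v(b)-t\cdot b$ carry no homology. Every cycle bounds once the level is low enough, and a cycle can begin to bound only at a critical level. At an interior critical point we construct a continuous family of maximizers, so that Lemma 2.3 prevents this. Critical points on $\partial\Delta$ are excluded by induction on $m$.

### 3.1 Generic multipliers

For a nonempty set $I$ of blocks with complement $J$, write $A_{II}$, $A_{JI}$, $x_I$ and so on for the corresponding parts. Call $t\in\mathbb R^m$ *generic* if the following hold for every such $I$, including $I=\{1,\dots,m\}$.

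- **(G1)** The number of distinct eigenvalues of $(A-T')_{II}$ is constant for $t'$ near $t$.
- **(G2)** If one of the corresponding eigenprojections $\Pi(t')$ satisfies $A_{JI}\Pi(t)=0$, then $A_{JI}\Pi(t')=0$ for all $t'$ near $t$.

Under (G1), the eigenvalues and eigenprojections are analytic near $t$. Genericity is a condition on $t$ for the given $A$, and it allows multiple eigenvalues. It is unchanged when a scalar is added to $t$.

**Lemma 3.2** *The generic vectors form an open dense set. If $t$ is generic, then all unit vectors in any one eigenspace of $(A-T)_{II}$ have the same block norms.*

*Proof* A bounded, integer-valued, lower semicontinuous function is locally constant on an open dense set. Apply this first to the number of distinct eigenvalues, and then to the number of eigenprojections with $A_{JI}\Pi\ne0$.

Let $\sigma(t)$ be an eigenvalue with projection $\Pi(t)$. Differentiating $(A-T-\sigma)_{II}\Pi=0$ gives

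$$(A-T-\sigma)_{II}\,\partial_i\Pi=(P_i+\partial_i\sigma)\Pi,\qquad i\in I.\tag{3.1}$$

Multiplication by $\Pi$ yields $\Pi P_i\Pi=-(\partial_i\sigma)\Pi$. □

**Lemma 3.3** *Suppose that $A$ has property (C), that $b\in\Delta^\circ$, and that $L(b)$ contains a generic vector $\lambda$. Then maximizers in (2.1) can be chosen continuously on a neighbourhood of $b$ in $\Delta^\circ$.*

*Proof* We first show that $L(b)=\{\lambda\}$. Let $\lambda+\delta\in L(b)$ and put $D=\sum\delta_iP_i$. By (C), $\lambda+s\delta\in L(b)$ for $0\le s\le1$.

By Rellich's theorem [15, Chapter II, §6], the family $A-\Lambda-sD$ has eigenvalues and orthonormal eigenvectors that are analytic in $s\in\mathbb R$. One of these eigenvalues has infinitely many zeros in $[0,1]$, so it vanishes identically. Let $x(s)$ be its unit eigenvector.

For small $s\ge0$, the vector $\lambda+s\delta$ is generic and the kernel contains a maximizer at $b$. Lemma 3.2 gives $q(x(s))=b$. By analyticity this holds for all real $s$. Hence

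$$|\lambda_i+s\delta_i|\sqrt{b_i}=\|(Ax(s))_i\|\le\|A\|\qquad(s\in\mathbb R),$$

which forces $\delta=0$.

For $b'$ near $b$, Lemma 2.1 shows that $L(b')$ lies near $\lambda$, and so consists of generic vectors. By what we have just proved, it is a single point $\lambda(b')$. This point is continuous in $b'$.

By (G1), the projection $\Pi_{b'}$ onto $\ker(A-\Lambda(b'))$ is continuous as well. Fix a maximizer $x$ at $b$ and consider $\Pi_{b'}x/\|\Pi_{b'}x\|$. By Lemma 3.2, its image under $q$ is $b'$. Its objective value is therefore $\lambda(b')\cdot b'=v(b')$. □

### 3.2 Vanishing weights

Call $\xi$ a *lower gradient* of a function $g$ at $d$ if $\xi=\nabla\psi(d)$ for some smooth $\psi$ such that $g-\psi$ has a local minimum at $d$. If some coordinates of $b>0$ are held fixed, then by Lemma 2.1(3) every lower gradient of $v$ in the remaining coordinates is the projection of a point of $\operatorname{conv}L(b)$.

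The next lemma applies a standard stability argument for subgradients.

**Lemma 3.4** *Let $S$ be a partitioned symmetric matrix, and let continuous functions $g_k$ converge locally uniformly to $v_S$ on $\{d>0\}$. Suppose that $\xi\in L_S(d)$ whenever $d^k\to d>0$ and $\xi^k\to\xi$, where $\xi^k$ is a lower gradient of $g_k$ at $d^k$. Then $S$ has property (C).*

*In particular, if $A$ has property (C), then so does every $A_{II}$.*

*Proof* Let $\xi\in\operatorname{conv}L_S(d)$. By Lemma 2.1(2), for large $C$ the function

$$d'\mapsto v_S(d')-\xi\cdot d'+C\|d'-d\|^2$$

has a strict local minimum at $d$. With $g_k$ in place of $v_S$, it has local minimizers $d^k\to d$. The vectors $\xi-2C(d^k-d)$ are lower gradients of $g_k$ at $d^k$, so $\xi\in L_S(d)$.

For the last assertion, let $g_k(d)=v_A(b)$ with $b_I=d$ and $b_j=1/k$ for $j\in J$. By (C), the lower gradients of $g_k$ have the form $\lambda_I$ with $\lambda\in L_A(b)$. The corresponding maximizers have a subsequence converging to a maximizer for $A_{II}$. For $i\in I$, the formula $\lambda_i=x_i^\top(Ax)_i/b_i$ passes to the limit. □

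We now study critical points of $v(b)-t\cdot b+\varepsilon\sum\log b_i$ that approach $\partial\Delta$. The logarithm forces all vanishing coordinates to have the same order of magnitude. The problem then splits into two MCPs with fewer blocks.

**Lemma 3.5** *Assume that the implication $2\Rightarrow3$ of Theorem 3.1 holds for fewer than $m$ blocks. Let $A$ have property (C), let $t$ be generic, and put $f(b)=v(b)-t\cdot b$. Suppose that $\varepsilon_k\downarrow0$, that $b^k\in\Delta^\circ$ converges to $b^0\in\partial\Delta$, and that $\lambda^k\in L(b^k)$ satisfies*

$$\lambda_i^k=t_i+\mu_k-\varepsilon_k/b_i^k,\qquad i=1,\dots,m,\tag{3.2}$$

*for some scalars $\mu_k$. Then $\varepsilon_k\sum_i\log b_i^k\to0$ and $A-T-f(b^0)\preceq0$.*

*Proof* Let $I$ be the support of $b^0$ and $J$ its complement. Put

$$c=f(b^0),\qquad\lambda=t+c,\qquad M=A-\Lambda,\qquad\nu_k=\mu_k-c.$$

We often omit the index $k$. Constants in $O(\cdot)$ do not depend on $k$.

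*Step 1: orders of magnitude.* The inner product of (3.2) with $b$ gives $\nu=f(b)-c+m\varepsilon\to0$. By Lemma 2.1(1) and (3.2), $b_i\ge\varepsilon/C$ for all $i$ and some constant $C$. This proves the first assertion.

Let $x$ be a maximizer at $b$ with multiplier $\lambda^k$. Then

$$(Mx)_i=(\nu-\varepsilon/b_i)x_i,\tag{3.3}$$

so $(M-\nu)x=O(\sqrt\varepsilon)$. Pass to a subsequence along which $x\to x^0$. Then $Mx^0=0$ and $q(x^0)=b^0$.

For large $k$, the matrices $M-\nu$ have uniformly bounded inverses on $(\ker M)^\perp$. Hence $x=x'+O(\sqrt\varepsilon)$, where $x'$ is the projection of $x$ onto $\ker M$. By Lemma 3.2, $q(x')=\|x'\|^2b^0$; in particular $x'_J=0$. It follows that

$$b_J=O(\varepsilon),\qquad b_I-b_I^0=O(\sqrt\varepsilon),\qquad f(b)-c=x^\top Mx=O(\varepsilon),\qquad\nu=O(\varepsilon).\tag{3.4}$$

*Step 2: the surviving blocks.* The vector $x_I^0$ is a maximizer for $A_{II}$ at $b_I^0$, with multiplier $\lambda_I$. By Lemma 3.4 and the induction hypothesis,

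$$M_{II}\preceq0.$$

Let $K=\ker M_{II}$. By Lemma 3.2, every unit vector $u\in K$ has $q(u)=b_I^0$. We claim that

$$A_{JI}K=0.\tag{3.5}$$

Given such a $u$, rescale its blocks to obtain $z=u+O(\sqrt\varepsilon)$ with $q(z)=b_I$. For $j\in J$, choose $y_j$ of norm $\sqrt{b_j}$ to maximize $y_j^\top A_{jI}u$. The vector $(z,y)$ is feasible at $b$, so

$$f(b)-c\ge(z,y)^\top M(z,y)=2\sum_{j\in J}\sqrt{b_j}\,\|A_{jI}u\|+O(\varepsilon).$$

The left side is $O(\varepsilon)$, while $b_j\ge\varepsilon/C$. This proves (3.5).

*Step 3: separation of the two groups of blocks.* Let $M_{II}^+$ be the pseudoinverse, and put

$$R=-M_{II}^+A_{IJ},\qquad S=M_{JJ}+A_{JI}R.$$

By (3.5), $M_{II}R=-A_{IJ}$. Therefore, for all $z$ and $y$,

$$(z,y)^\top M(z,y)=y^\top Sy+(z-Ry)^\top M_{II}(z-Ry).\tag{3.6}$$

Let $\Pi$ be the eigenprojection whose range at $t$ is $K$. By (3.5) and (G2), $A_{JI}\partial_i\Pi=0$. For $u\in K$ and $i\in I$, equation (3.1) and the relation $Ry\perp K$ give

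$$(Ry)^\top P_iu=(Ry)^\top M_{II}(\partial_i\Pi)u=-y^\top A_{JI}(\partial_i\Pi)u=0.$$

Consequently

$$q(u+Ry)=\|u\|^2b_I^0+O(\|y\|^2)\qquad(u\in K).\tag{3.7}$$

By (3.3) and (3.4), $M_{II}(x_I-Rx_J)=(Mx)_I=O(\varepsilon)$. Thus $x_I=u+Rx_J+O(\varepsilon)$ for some $u\in K$, and (3.7) gives $b_I=\|u\|^2b_I^0+O(\varepsilon)$. Summing the coordinates shows that $\|u\|^2=1+O(\varepsilon)$. Hence

$$b_I^k=b_I^0+O(\varepsilon_k).\tag{3.8}$$

*Step 4: the vanishing blocks.* For positive $d\in\mathbb R^J$, define

$$g_k(d)=\varepsilon_k^{-1}\,v_M(b_I^k,\varepsilon_kd),\qquad\text{where }v_M(b)=v(b)-\lambda\cdot b.$$

The following estimates are uniform for $d$ in compact sets. By (3.6), $g_k\le v_S$.

For a lower bound, let $y$ be a maximizer for $S$ at $\varepsilon d$. By (3.7) and (3.8), we can rescale the blocks of $x_I^0+Ry$ by factors $1+O(\varepsilon)$ to obtain $z$ with $q(z)=b_I^k$. Then $z-Ry=x_I^0+O(\varepsilon)$, so the last term of (3.6) is $O(\varepsilon^2)$. Therefore

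$$g_k(d)=v_S(d)+O(\varepsilon).\tag{3.9}$$

Now let $(z,y)$ be any maximizer for $A$ at $(b_I^k,\varepsilon d)$, with multiplier $\lambda'$. By (3.6) and (3.9), the vector $y/\sqrt\varepsilon$ is within $O(\varepsilon)$ of the optimal value for $S$ at $d$. The same equations show that $z-Ry$ is within $O(\varepsilon)$ of $K$. Using (3.5), we obtain

$$(\Lambda'-\Lambda)_{JJ}\,y=Sy+A_{JI}(z-Ry)=Sy+O(\varepsilon).$$

Dividing by $\sqrt\varepsilon$ and passing to a subsequence proves the following statement.

> $(*)$ If $d^k\to d>0$ and $\lambda'^k\in L(b_I^k,\varepsilon_kd^k)$, then every limit point of $\lambda'^k_J-\lambda_J$ belongs to $L_S(d)$.

Since $A$ has property (C), every lower gradient of $g_k$ has the form $\lambda'_J-\lambda_J$ appearing in $(*)$. By Lemma 3.4, $S$ has property (C).

By Step 1, a subsequence of $d^k=b_J^k/\varepsilon_k$ converges to some $d>0$. Equation (3.2) and $(*)$ show that $(-1/d_j)_{j\in J}\in L_S(d)$. The induction hypothesis gives

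$$S\preceq-\sum_{j\in J}P_j/d_j\prec0.$$

Together with (3.6) and $M_{II}\preceq0$, this yields $M\preceq0$. □

### 3.3 Proof of the main theorem

Let $g=v+\psi$ with $\psi$ smooth. Call $b\in\Delta^\circ$ *critical* for $g$ if $\xi+\nabla\psi(b)$ is a constant vector for some $\xi\in\operatorname{conv}L(b)$. For a nonzero cycle $\gamma$ in $\Delta^\circ$, put

$$c(g,\gamma)=\sup\{c:\gamma\text{ bounds in }\{g>c\}\}.$$

In this subsection, superlevel sets are taken in $\Delta^\circ$. We need a form of the standard deformation lemma; compare [5].

**Lemma 3.6** *Suppose that all sets $\{g\ge a\}$ are compact and that $g>c:=c(g,\gamma)$ on $\gamma$. Let $N\subset\Delta^\circ$ be an open set, possibly empty, containing all critical points with value $c$. Then $\gamma$ bounds in $\{g>c+\theta\}\cup N$ for all sufficiently small $\theta>0$.*

*Proof* Choose $r>0$ and an open set $N'$ containing these critical points such that the closed $r$-neighbourhood of $N'$ lies in $N$. For small $\theta_0>0$, the compact set $Z=\{|g-c|\le\theta_0\}\setminus N'$ contains no critical point, and $g>c+2\theta_0$ on $\gamma$.

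At each $b\in Z$, separation gives a unit vector $h$ tangent to $\Delta$ such that $(\lambda+\nabla\psi(b))\cdot h>0$ for all $\lambda\in L(b)$. By Lemma 2.1, this inequality persists uniformly near $b$. A partition of unity gives a smooth vector field of norm at most one, compactly supported in $\{g<c+2\theta_0\}$. Along its flow $g$ never decreases, and on $Z$ it increases at some rate $\kappa>0$ or more.

Let $\theta\le\min(\theta_0,\kappa r/2)$. Take a chain in $\{g>c-\theta\}$ with boundary $\gamma$, and apply the flow for time $r$. The cycle $\gamma$ stays fixed. A trajectory that meets $N'$ ends in $N$, and every other trajectory ends in $\{g>c+\theta\}$. □

*Proof of Theorem 3.1* Statements 1 and 4 are equivalent by Lemma 2.1(3), and $1\Rightarrow2$ is trivial. By Lemma 2.2, statement 3 is equivalent to $\operatorname{gap}(A)=0$. It implies statement 5 because $\hat v$ is concave. If $v$ is concave, then $v'(b;\cdot)$ is both concave and convex, so $L(b)$ is a single point. Thus $5\Rightarrow1$.

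We prove $2\Rightarrow3$ by induction on $m$. The case $m=1$ is the Rayleigh principle. Let $m\ge2$, and let $A$ have property (C).

By Theorem 2.4, it suffices to prove that every cycle $\gamma$ in $B(\lambda)$ bounds there. By compactness and Lemma 3.2, $\gamma$ lies in $B(t)\subset B(\lambda)$ for some generic $t\ge\lambda$. We may assume that $\gamma$ is nonzero and lies in $\Delta^\circ$. Put

$$f(b)=v(b)-t\cdot b,\qquad c_0=c(f,\gamma).$$

The number $c_0$ is finite because $f$ is bounded and $\Delta^\circ$ is convex. If $c_0>0$ we are done. Suppose that $c_0\le0$.

By (C), a point $b$ is critical for $f$ exactly when $t+f(b)\in L(b)$. Every critical value is therefore an eigenvalue of $A-T$. By Lemma 3.2, each value belongs to at most one critical point.

If there is a critical point $b^*$ with value $c_0$, let $N$ be an open ball around it, with closure in $\Delta^\circ$, on which Lemma 3.3 provides continuous maximizers. Otherwise let $N=\emptyset$. Choose a smooth function $\chi$ with values in $[0,1]$ that vanishes on $N$ and equals one near $\partial\Delta$. Define

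$$f_\varepsilon(b)=f(b)+\varepsilon\chi(b)\sum_i\log b_i,\qquad c_\varepsilon=c(f_\varepsilon,\gamma).$$

The sets $\{f_\varepsilon\ge a\}$ are compact. Since $f_\varepsilon\le f$ and chains have compact support, we have $c_\varepsilon\le c_0$ and $c_\varepsilon\to c_0$ as $\varepsilon\downarrow0$. For small $\varepsilon$ we also have $f_\varepsilon>0$ on $\gamma$.

We claim that, for small $\varepsilon$, no point other than $b^*$ is critical for $f_\varepsilon$ with value $c_\varepsilon$. Otherwise there are $\varepsilon_k\downarrow0$ and such points $b^k$ converging to some $b^0\in\Delta$.

If $b^0\in\partial\Delta$, then (3.2) holds for large $k$. Lemma 3.5 gives $f(b^0)=c_0$ and $A-T-c_0\preceq0$. Thus $f\le c_0\le0$ everywhere, although $f>0$ on $\gamma$.

If $b^0\in\Delta^\circ$, then $b^0$ is critical for $f$ with value $c_0$, so $b^0=b^*$. For large $k$, the point $b^k$ lies in $N$ and is therefore critical for $f$. Since $f$ has finitely many critical points, $b^k=b^*$ for large $k$. This proves the claim.

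Fix a small $\varepsilon$. If $c_\varepsilon$ were not a critical value of $f_\varepsilon$, then Lemma 3.6, applied with the empty set, would contradict the definition of $c_\varepsilon$. Hence $b^*$ exists, and $c_\varepsilon=f_\varepsilon(b^*)=c_0$.

By Lemma 3.6, $\gamma$ bounds in $X\cup N$, where $X=\{f>c_0+\theta\}$ contains $\gamma$ and $\theta>0$. After barycentric subdivision we may write

$$\gamma=\partial\alpha+\partial\beta,$$

with $\alpha$ in $X$ and $\beta$ in $N$. The cycle $\partial\beta=\gamma+\partial\alpha$ lies in $N\cap X$. By Lemma 2.3, applied to the continuous family of exact maximizers on $N$, it bounds in $X$. Therefore $\gamma$ bounds in $X$, contrary to the definition of $c_0$. □

### 3.4 Two consequences

The theorem is stable: approximate uniqueness implies a small gap.

**Corollary 3.7** *Fix a partition and $\delta>0$. There is $\eta>0$ with the following property. If $\|A\|\le1$ and $\operatorname{gap}(A)\ge\delta$, then for some $w>0$ with $\sum w_i^2=1$, the MCP for $A_w$ has two dominant matrices at distance at least $\eta$.*

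*Proof* Otherwise there is a sequence $A_k\to A$ with $\operatorname{gap}(A_k)\ge\delta$, for which the diameter of $L_{A_k}(d)$ tends to zero locally uniformly on $\{d>0\}$. Every lower gradient of $v_{A_k}$ is then within $o(1)$ of a point of $L_{A_k}$. Limits of such points belong to $L_A$.

By Lemma 3.4, $A$ has property (C), so $\operatorname{gap}(A)=0$. This contradicts $|\operatorname{gap}(A_k)-\operatorname{gap}(A)|\le2\|A_k-A\|$. □

The theorem also covers problems whose maximizers come in continuous families. An example is the low-rank form of the Goemans–Williamson relaxation [9].

**Corollary 3.8** *Let $C$ be a symmetric $m\times m$ matrix and let $k\ge1$. Suppose that, for every $w>0$, the function $\sum w_iw_jC_{ij}G_{ij}$ has a unique maximizer $G_w$ among correlation matrices of rank at most $k$. Then every $G_w$ is a maximizer among correlation matrices of all ranks.*

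*Proof* Take $n_i=k$, and let $A_{ij}$ be $C_{ij}$ times the identity. The matrices $(x_i^\top x_j)$ with $x\in\mathcal M$ are exactly the correlation matrices of rank at most $k$. The dominant multivariate eigenvalues are $\lambda_i^*=\sum_jw_iw_jC_{ij}(G_w)_{ij}$, so they are unique.

By Theorem 3.1, $(w_iw_jC_{ij})\preceq\operatorname{diag}(\lambda^*)$. Every correlation matrix therefore has value at most $\sum\lambda_i^*$, which is the value of $G_w$. □

## 4 Convergence to the global maximizer

We normalize the weights by $b=(w_1^2,\dots,w_m^2)\in\Delta^\circ$. A *continuous rule* for $A$ is a continuous map $e:\Delta^\circ\to\mathcal M$. It may depend on $A$ in any way and need not be efficiently computable. Its *error* at $b$ is

$$v(b)-e(b)^\top A_we(b).$$

**Theorem 4.1** *Let $m\ge2$. If a continuous rule has error at most $\varepsilon$ for all $b\in\Delta^\circ$, then $\operatorname{gap}(A)\le(m-2)\varepsilon$.*

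*Proof* Apply Lemma 2.3 with $U=\Delta^\circ$ and $s(b)=We(b)$. Every cycle in $B(\lambda+\varepsilon)$ is homologous there to a cycle in $\Delta^\circ$, and so bounds in $B(\lambda)$. Now apply Theorem 2.4. □

The Horst–Jacobi algorithm for $A_w$ replaces all blocks $x_i$ simultaneously by $(A_wx)_i/\|(A_wx)_i\|$. The Gauss–Seidel algorithm makes these replacements one block at a time. Their limits need not be continuous in the weights, but the same bound applies to them.

**Theorem 4.2** *Let $m\ge3$, let $A$ be positive definite, and let $0<\delta<\operatorname{gap}(A)/(m-2)$. Start either algorithm from a continuous rule, and suppose that no zero denominator occurs for any $b\in\Delta^\circ$. Then there is $b\in\Delta^\circ$ at which every iterate has error at least $\delta$.*

*Proof* Each iterate $e^{(k)}$ is a continuous rule. Each update maximizes a linearization of the convex objective over the blocks being changed. Hence the errors $\ell_k(b)$ are nonincreasing in $k$, as in [6,21].

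Choose $\omega>0$ with $\delta+2\omega<\operatorname{gap}(A)/(m-2)$. Let $\pi:\Delta\to\Delta^\circ$ be a contraction towards the barycentre, so close to the identity that

$$|\varphi_e(\pi b)-\varphi_e(b)|\le\omega\qquad(e\in\mathcal M,\ b\in\Delta).$$

If $\ell_k<\delta$ on $\pi(\Delta)$, then the rule $e^{(k)}\circ\pi$ has error at most $\delta+2\omega$ everywhere. This contradicts Theorem 4.1. The compact sets $\{b\in\pi(\Delta):\ell_k(b)\ge\delta\}$ are therefore nonempty. They are nested, so they have a common point. □

For nonnegative irreducible $A$, one fixed positive starting vector succeeds for all weights [23, Theorem 4.3]. By Theorem 4.2, a guarantee of this kind is possible only for the matrices described in Theorem 3.1, even if the starting vector varies continuously with the weights.

## 5 The MEP versus the classical eigenvalue problem for generic matrices

For a nonnegative irreducible matrix, the largest eigenvalue of $A-\Lambda$ is always simple and the global maximizer is unique up to sign [23]. For almost every matrix, these properties follow from uniqueness of $\Lambda^*$ for all weights.

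**Theorem 5.1** *Fix a partition with $m\ge2$. For all symmetric $A$ outside a set of Lebesgue measure zero, the following statements are equivalent.*

- **(a)** *The conditions of Theorem 3.1 hold.*
- **(b)** *The largest eigenvalue of $A-\Lambda$ is simple for every $\lambda\in\mathbb R^m$.*
- **(c)** *For every $w>0$, the global maximizer for $A_w$ is unique up to sign.*
- **(d)** *There is a continuous rule with error zero.*

*The implications* (b) $\Rightarrow$ (c) $\Rightarrow$ (d) $\Rightarrow$ (a) *hold for every symmetric $A$.*

*Proof* (b) $\Rightarrow$ (c). This is the familiar dual argument; compare [4,10]. Let $b\in\Delta^\circ$, and let $\sigma_1$ denote the largest eigenvalue. The smooth function $\sigma_1(A-T)+t\cdot b$ is unchanged when a scalar is added to $t$. It is bounded below by

$$-\|A\|+\sum_ib_i\big(t_i-\min_jt_j\big),$$

so it attains its minimum. At a minimizer, the unit eigenvector $x$ for $\sigma_1$ satisfies $q(x)=b$. By the Rayleigh principle, $\pm x$ are the only maximizers at $b$.

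(c) $\Rightarrow$ (d). By compactness, the maximizer is a continuous map from $\Delta^\circ$ to $\mathcal M/\{\pm1\}$. It lifts to $\mathcal M$ because $\Delta^\circ$ is simply connected.

(d) $\Rightarrow$ (a). This is Theorem 4.1 with $\varepsilon=0$.

(a) $\Rightarrow$ (b). For each rank, consider the map $(\lambda,M)\mapsto\Lambda+M$, where $M$ ranges over the manifold of symmetric matrices of that rank. By Sard's theorem, almost every $A$ is a regular value of all these maps. The normal space of the manifold at $M$ consists of the symmetric matrices with range in $\ker M$. For a regular value $A$, every $\lambda$ and every symmetric $Y$, we therefore have

$$\operatorname{range}Y\subset\ker(A-\Lambda),\quad\operatorname{tr}(P_iY)=0\text{ for all }i\quad\Longrightarrow\quad Y=0.\tag{5.1}$$

Suppose that (b) fails. After adding a scalar to $\lambda$, the matrix $A-\Lambda$ is negative semi-definite and has orthonormal kernel vectors $x$ and $y$. Then $v(b)\le\lambda\cdot b$ on $\Delta$, with equality at $q(x)$ and $q(y)$.

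By concavity, equality also holds at their midpoint. A maximizer $z$ at the midpoint must lie in $\ker(A-\Lambda)$. The matrix $Y=zz^\top-\frac12(xx^\top+yy^\top)$ is nonzero, which contradicts (5.1). □

Some exceptional set is necessary, since the identity matrix satisfies (a) but not (b).

## 6 Concluding remarks

Uniqueness of the dominant multivariate eigenvalues and the semi-definiteness condition are equivalent when both are required for all positive weights. A duality gap at any one weighting therefore forces two different dominant matrices at some weighting. It also rules out every continuous starting point strategy as a method that succeeds for all weights.

The results have limits. They do not give an efficient test for the conditions of Theorem 3.1. Theorem 4.2 does not assert that the bad weights have positive measure, and it does not cover strategies that take the best of several runs. It remains open whether $\eta$ in Corollary 3.7 can be taken proportional to $\delta$, and whether the factor $m-2$ in Theorem 4.1 can be replaced by a constant.
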